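\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\toP}{\overset{\Prob}{\longrightarrow}}
\newcommand{\ASU}{\mathsf{ASU}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\BEq}{\mathsf{Beq}}
\newcommand{\WEq}{\mathsf{Weq}}
\newcommand{\xopt}{x_{\mathsf{opt}}}
\newcommand{\xbeq}{x_{\mathsf{beq}}}
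\newcommand{\xweq}{x_{\mathsf{weq}}}
\newcommand{\xtyp}{x_{\mathsf{typ}}}

\title[Efficiency of equilibria on sparse regular networks]{Efficiency of equilibria in random games with ties on sparse regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study games with $n$ players and a fixed number $m$ of strategies each, in which a player's payoff depends only on her own strategy and on those of her neighbors in a network. The entries of the payoff tables are i.i.d.\ and their distribution has an atom. For the complete network, $m=2$, and payoffs with all exponential moments, Quattropani and Scarsini found the limiting average payoff of the best and of the worst pure Nash equilibrium. We prove that the same limits hold on every sequence of regular or nearly regular networks whose degree grows faster than $\log\log n$. The result extends to every $m$ and needs no moment assumption, if infinite limits are allowed. We also find the exponential growth rate of the number of equilibria above or below a given payoff level. The order $\log\log n$ is optimal: unless the payoffs are constant, a regular graph whose degree is positive and at most a small multiple of $\log\log n$ has no pure equilibrium with high probability.
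\end{abstract}

\maketitle

\section{Introduction}

A finite game may have no pure Nash equilibrium (PNE), or it may have many, of very different quality for the players. Drawing the payoffs at random is a way to find out which behavior is typical. When the payoffs are i.i.d.\ and ties have positive probability, a game with many players has exponentially many PNE. It is then natural to ask how good the best one is, and how bad the worst one is, in terms of the average social utility (ASU), that is, the mean payoff of the players.

\citet{QS} answered this question for games with two strategies per player and payoffs with all exponential moments. They proved that both quantities converge in probability to constants given by a large deviation rate. In their model every player interacts with all the others. A change of strategy by a single player redraws every payoff, so two profiles that differ in at least two coordinates behave independently. Their second moment argument rests on this independence.

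In a large population, however, each player usually interacts with few others, as in the graphical games of \citet{KLS}. Two profiles may then differ in half of their coordinates and still look identical to many players. Moreover, two neighbors with conflicting payoffs can destroy all the equilibria of the game. This raises the question of how much interaction the limit theorem really needs.

\subsection{Our contribution}

We show that on regular networks the answer is of order $\log\log n$ neighbors per player.

Assume that the payoff distribution has an atom and that the network is regular, or nearly so, with degree $d_n$ such that $d_n/\log\log n\to\infty$. Theorem~\ref{th:main} states that the ASU of the optimum, of the best PNE and of the worst PNE have the same limits as in the complete network. No expansion, girth or connectivity is required. The theorem allows any fixed number of strategies and makes no moment assumption, so the limits may be infinite. It also gives the growth rate of the number of PNE beyond each payoff level. The main theorem of \citet[Theorem~2]{QS} is the case of the complete network with two strategies and all exponential moments. Their game is described by $n2^n$ random payoffs, whereas ours may have only $n^{1+o(1)}$.

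Theorem~\ref{th:exist} shows that the order of the degree cannot be lowered. For nonconstant payoffs with an atom, there are constants $0<c'<C'$ such that, with high probability, a $d$-regular graph has no PNE if $1\le d\le c'\log\log n$, and has one if $d\ge C'\log\log n$. We do not determine the best constants, nor the efficiency of equilibria when $d$ is exactly of order $\log\log n$. Some regularity is needed: in Section~\ref{se:binary} the limits fail on a network with minimum degree about $n/\log n$.

The proof has three parts. First, we compare a random constraint with a rule that determines one strategy as a function of the others. This solves sparse systems of random constraints with a failure probability per constraint that is doubly exponentially small in the degree. Second, a truncated second moment produces profiles with the desired ASU in which all but $o(n)$ players are in best response. Third, we build such a profile in layers, and keep enough strategies undecided to satisfy the remaining players by the first part.

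\subsection{Related literature}

For atomless payoffs and complete interaction, the number of PNE is asymptotically Poisson with mean one as the number of players grows; see \citet{RS}. With ties and two strategies, \citet{Rai} and \citet{ACSZ} proved central limit theorems for this number, and the latter showed that it grows like $(1+\alpha)^n$, where $\alpha$ is the probability of a tie. \citet{PT} studied pure $\varepsilon$-equilibria and payoffs on a finite grid. The efficiency of equilibria in random games was considered by \citet{Coh} and by \citet{QS}, which is the work closest to ours. The usual measures of inefficiency are the price of anarchy \citep{KP} and the price of stability \citep{ADKTWR}.

Existence of PNE in random graphical games without ties was studied by \citet{DGS}, \citet{DDM} and \citet{IBMP}. In particular, \citet{DDM} obtained a Poisson limit for random graphs of sufficiently large logarithmic degree and for graphs with sufficiently large logarithmic expansion. They proved nonexistence on graphs of low degree by finding two neighbors who play matching pennies whatever the others do. The negative half of our Theorem~\ref{th:exist} is their argument, adapted to ties and to $m$ strategies. We know of no earlier limit theorem for the efficiency of PNE in sparse graphical games with i.i.d.\ payoffs.

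Several ideas in the proof come from probabilistic combinatorics. Replacing random objects one at a time by less independent ones goes back to the clutter percolation theorem of \citet{McD80}. Deferring the constraints in danger, and showing that they form small components, is the method of \citet{Beck}. The martingale weights in Section~\ref{se:exist} are adapted from the online matching algorithms of \citet{CW} and \citet{BSVW}. The truncation in Section~\ref{se:second} uses graph containers in the spirit of \citet{KW} and \citet{Sap}, and the use of concentration to boost a weak second moment bound is due to \citet{Fri}.

\subsection{Organization of the paper}

The model and the results are stated in Section~\ref{se:model}, and Section~\ref{se:tools} collects the tools. Sections~\ref{se:exist}, \ref{se:second} and~\ref{se:exact} contain the three parts of the proof. Theorem~\ref{th:exist} is proved at the end of Section~\ref{se:exist}, and Theorem~\ref{th:main} in Section~\ref{se:limits}. Section~\ref{se:binary} is devoted to Bernoulli payoffs.

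\section{Model and main results}\label{se:model}

Fix an integer $m\ge2$ and a distribution $F$ on $\R$. The set of players is $[n]=\{1,\dots,n\}$ and the set of strategy profiles is $\Sigma=[m]^n$. For $s\in\Sigma$ and $S\subseteq[n]$ we write $s_S=(s_j)_{j\in S}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

A \emph{network} $G_n$ assigns to each player $i$ a set of neighbors $N_i\subseteq[n]\setminus\{i\}$. The relation need not be symmetric; when it is, we call the network a \emph{graph}. The payoff of player $i$ is
\[
u_i(s)=U_i(s_i,s_{N_i}),
\]
where the random variables $U_i(a,\tau)$, with $i\in[n]$, $a\in[m]$ and $\tau\in[m]^{N_i}$, are i.i.d.\ with distribution $F$. Player $i$ is \emph{in best response} at $s$ if $u_i(s)=\max_aU_i(a,s_{N_i})$. We call $\NE$ the set of profiles at which all players are in best response. Put $\ASU(s)=n^{-1}\sum_iu_i(s)$ and
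\[
\SO=\max_{s\in\Sigma}\ASU(s),\qquad \BEq=\max_{s\in\NE}\ASU(s),\qquad \WEq=\min_{s\in\NE}\ASU(s),
\]
with $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$. We also consider
\[
Z_x^+=\{s\in\NE:\ASU(s)\ge x\},\qquad Z_x^-=\{s\in\NE:\ASU(s)\le x\}.
\]

A sequence of networks is \emph{$d_n$-balanced} if there are subsets $S_i\subseteq N_i$ such that
\begin{equation}\label{eq:balanced}
|S_i|=d_n\ \text{ for all } i,\qquad \max_{j\in[n]}|\{i:j\in S_i\}|\le(1+o(1))d_n .
\end{equation}
This holds for every network that contains a spanning $d_n$-regular graph, and in particular for the complete network with $d_n=n-1$. It also holds for graphs with minimum degree $d_n$ and maximum degree $(1+o(1))d_n$.

Let $X_1,\dots,X_m$ be i.i.d.\ with distribution $F$. Define
\[
\kappa=m\,\Prob\Big(X_1=\max_aX_a\Big),
\]
and let $Y$ have the law of $X_1$ conditionally on $X_1=\max_aX_a$. The constant $\kappa$ is the expected number of best responses, so $\kappa>1$ if and only if $F$ has an atom. For $m=2$ we have $\kappa=1+\alpha$, where $\alpha=\Prob(X_1=X_2)$. Set
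\begin{equation}\label{eq:constants}
\xopt=\inf_{t>0}\frac{\log(m\,\Ex e^{tX_1})}{t},\qquad
\xbeq=\inf_{t>0}\frac{\log(\kappa\,\Ex e^{tY})}{t},\qquad
\xweq=\sup_{t<0}\frac{\log(\kappa\,\Ex e^{tY})}{t},
\end{equation}
and
\[
\sigma^+(x)=\inf_{t\ge0}\big[\log(\kappa\,\Ex e^{tY})-tx\big],\qquad
\sigma^-(x)=\inf_{t\le0}\big[\log(\kappa\,\Ex e^{tY})-tx\big].
\]
The constants in \eqref{eq:constants} may be infinite, and convergence is understood in $[-\infty,\infty]$. If $\widetilde I(x)=\sup_t[tx-\log\Ex e^{tY}]$ is the large deviation rate of $Y$, then $\xweq$ and $\xbeq$ are the endpoints of the interval $\{x:\widetilde I(x)\le\log\kappa\}$. So for $m=2$ they are the limits found by \citet{QS}.

\begin{theorem}[Efficiency on sparse networks]\label{th:main}
Let $F$ have an atom, and let $(G_n)$ be $d_n$-balanced with $d_n/\log\log n\to\infty$.
\begin{enumerate}[\upshape(i)]
\item With high probability $\NE\ne\varnothing$, and
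\[
(\SO,\BEq,\WEq)\toP(\xopt,\xbeq,\xweq).
\]
\item We have $n^{-1}\log|\NE|\toP\log\kappa$. Moreover, for real $x$,
\[
\frac1n\log|Z_x^+|\toP\sigma^+(x)>0\ \text{ if }x<\xbeq,\qquad
\frac1n\log|Z_x^-|\toP\sigma^-(x)>0\ \text{ if }x>\xweq.
\]
\item Suppose in addition that $\Ex e^{tX_1}<\infty$ for $t$ near $0$, and let $\xtyp=\Ex Y$. Then, for every $\varepsilon>0$,
\[
\frac{|\{s\in\NE:|\ASU(s)-\xtyp|<\varepsilon\}|}{|\NE|}\toP1 .
\]
\end{enumerate}
\end{theorem}

The expectations of $|Z_x^\pm|$ do not depend on the network. The content of the theorem is that the equilibria predicted by these expectations do exist. The next result locates the order of the degree at which this stops being true.

\begin{theorem}[Order of the threshold]\label{th:exist}
Let $F$ have an atom and not be a point mass, and let $G_n$ be a $d$-regular graph.
\begin{enumerate}[\upshape(i)]
\item There are $c>0$ and $d_0$, depending only on $F$ and $m$, such that $\Prob(\NE=\varnothing)\le n\exp(-e^{cd})$ whenever $d\ge d_0$.
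\item If $d\ge1$, then $\Prob(\NE\ne\varnothing)\le\exp(-nq^{2m^d}/4)$, where $q=\Prob(X_1>\max_{a\ge2}X_a)>0$.
\end{enumerate}
In particular, w.h.p.\ there is a PNE if $d\ge(2/c)\log\log n$, and w.h.p.\ there is none if $1\le d\le(1-\varepsilon)\log\log n/\log m$ for a fixed $\varepsilon>0$.
\end{theorem}

\section{Comparison of random scores}\label{se:tools}

The coordinates of a profile will be called \emph{variables}. Let $\lambda$ be a probability on $[-\infty,\infty)$ and let $S\subseteq[n]$. A random function $\xi:\Sigma\to[-\infty,\infty)$ has \emph{type $(\lambda,S)$} if each $\xi(s)$ has law $\lambda$ and the families $(\xi(s):s_S=\tau)$, $\tau\in[m]^S$, are independent. If moreover $\xi(s)$ depends only on $s_S$, then $\xi$ is a \emph{$\lambda$-table on $S$}; it consists of $m^{|S|}$ i.i.d.\ entries. A \emph{$p$-test} is a table whose entries equal $0$ with probability $p$ and $-\infty$ otherwise. We say that $\xi$ \emph{accepts} $s$ if $\xi(s)>-\infty$.

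A \emph{score} is a random function on $\Sigma$ with values in a fixed finite subset of $[-\infty,\infty)$. A score $\xi$ \emph{dominates} a score $\xi'$ if
\[
\Prob\big(\exists s:\xi(s)\ge h(s)\big)\ge\Prob\big(\exists s:\xi'(s)\ge h(s)\big)\qquad\text{for every }h:\Sigma\to[-\infty,\infty].
\]
This is a relation between laws. Given a nondecreasing function $\Phi:[-\infty,\infty)^N\to\{0,1\}$, the \emph{value} of a system of independent scores $\xi_1,\dots,\xi_N$ with laws $\mu_1,\dots,\mu_N$ is
\[
\operatorname{val}(\mu_1,\dots,\mu_N)=\Prob\big(\exists s:\Phi(\xi_1(s),\dots,\xi_N(s))=1\big).
\]

\begin{lemma}\label{le:compare}
\begin{enumerate}[\upshape(a)]
\item A score of type $(\lambda,S)$ dominates a $\lambda$-table on any $S'\subseteq S$.
\item If $\mu_1$ dominates a finite mixture $\sum_\omega\pi_\omega\mu^\omega$, then
\[
\operatorname{val}(\mu_1,\mu_2,\dots,\mu_N)\ge\sum_\omega\pi_\omega\operatorname{val}(\mu^\omega,\mu_2,\dots,\mu_N).
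\]
The same holds in every other coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\tau\in[m]^{S'}$, let $s^\tau$ minimize $h$ on $\{s:s_{S'}=\tau\}$. The random variables $\xi(s^\tau)$ are i.i.d.\ with law $\lambda$. Hence $\Prob(\exists\tau:\xi(s^\tau)\ge h(s^\tau))$ equals the probability that a $\lambda$-table on $S'$ reaches $h$ at some profile.

(b) Condition on $\xi_2,\dots,\xi_N$. Since $\Phi$ is nondecreasing and the set of values is finite, the event that defines the value takes the form $\{\exists s:\xi_1(s)\ge h(s)\}$. Apply domination, and use that the value is affine in $\mu_1$.
\end{proof}

We use the lemma through \emph{replacement procedures}. In one step, we select a score and a mixture that it dominates, draw a component of the mixture, and give the score the law of that component. Both selections may depend on the earlier draws. By Lemma~\ref{le:compare}(b), after a bounded number of steps
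\begin{equation}\label{eq:procedure}
\text{initial value}\ \ge\ \Ex[\text{final value}].
\end{equation}
Two steps occur often. We may \emph{restrict} a table to a subset of its variables, that is, replace it by a table with the same entry law on that subset. We may also \emph{reveal} a score, that is, write its law as a mixture of point masses.

Let $D$ be a positive integer. A \emph{$(D,b)$-allocation} for a family of sets of variables $(S_f)_{f\in E}$ is a family of weights $a_{fj}\in[0,1/D]$, vanishing for $j\notin S_f$, such that
\[
\sum_ja_{fj}\ge1\ \text{ for all }f,\qquad\sum_fa_{fj}\le b\ \text{ for all }j.
\]

\begin{lemma}\label{le:round}
If $(S_f)_{f\in E}$ has a $(D,b)$-allocation, then there are sets $S'_f\subseteq S_f$ of size $D$ such that each variable lies in at most $\lceil bD\rceil$ of them.
\end{lemma}

\begin{proof}
Scale the weights down so that $\sum_ja_{fj}=1$ for all $f$. Join a source to each $f$ with capacity $D$, each $f$ to each $j\in S_f$ with capacity $1$, and each $j$ to a sink with capacity $\lceil bD\rceil$. The numbers $Da_{fj}$ define a flow of value $D|E|$. Since the capacities are integers, there is an integral flow of the same value, and it defines the sets $S'_f$.
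\end{proof}

We will need the following known inequalities.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Bounded differences} \citep{McD89}. Let $\Psi$ be a function of $N$ independent random variables which changes by at most $b$ when one of them changes. Then, for $y\ge 0$, both $\Prob(\Psi\ge\Ex\Psi+y)$ and $\Prob(\Psi\le\Ex\Psi-y)$ are at most $\exp(-2y^2/(Nb^2))$.
\item \emph{Freedman's inequality} \citep{Fre}. Consider a martingale that starts at $0$, has increments bounded by $W$ in absolute value, and whose conditional variances add up to at most $v$. It reaches a level $y>0$ with probability at most $\exp(-y^2/(2v+2Wy))$.
\item \emph{Finner's inequality} \citep{Fin}. Let $\psi_f\ge0$ be functions of independent random variables, each of which is an argument of at most $\Delta$ of the functions, with $\Delta\ge1$. Then $\Ex\prod_f\psi_f\le\prod_f(\Ex\psi_f^\Delta)^{1/\Delta}$.
\item \emph{Janson's inequality} \citep[Theorem~2.18]{JLR}. Keep the elements of a finite set independently. For $A$ in a family of nonempty subsets, let $\ind_A$ indicate that all of $A$ is kept. Then
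\[
\Prob\Big(\sum_A\ind_A=0\Big)\le\exp\Big(-\frac{(\sum_A\Ex\ind_A)^2}{\sum_{A\cap A'\ne\varnothing}\Ex[\ind_A\ind_{A'}]}\Big),
\]
where the last sum is over ordered pairs and includes $A=A'$.
\item \emph{The local lemma} \citep[Corollary~5.1.2]{AS}. Consider finitely many events of probability at most $\rho$, each independent of the collection of all the others except at most $r$. If $e\rho(r+1)\le1$, then with positive probability none of them occurs.
\end{itemize}

\begin{lemma}\label{le:split}
Let $(y_j)$ be independent random variables. Consider finitely many sums of the form $\sum_j\psi_j(y_j)$, with each $\psi_j$ taking values in $[0,1]$. Suppose that each sum has at most $2d$ terms and each $y_j$ appears in at most $d^2$ sums. If $d$ is large enough, then for some realization all the sums are within $d^{2/3}$ of their expectations.
\end{lemma}

\begin{proof}
By bounded differences, a given sum fails with probability at most $2\exp(-d^{1/3})$. It shares a random variable with at most $2d^3$ other sums, so the local lemma applies.
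\end{proof}

\section{Existence of equilibria}\label{se:exist}

The goal of this section is the following statement on random constraints.

\begin{proposition}\label{pr:tests}
For every $p\in(1/m,1)$ there are $\gamma,c>0$ and $D_0$ with the following property. If $D\ge D_0$ and $(S_f)_{f\in E}$ has a $(D,1+\gamma)$-allocation, then independent $p$-tests on the sets $S_f$ accept a common profile with probability at least $1-|E|\exp(-e^{cD})$.
\end{proposition}

We first deal with systems that are not too large.

\begin{lemma}\label{le:small}
Let $p\in(0,1)$. Consider at most $K$ independent $p$-tests on sets of size $D$, with each variable in at most $\Delta$ of the sets, where $\Delta\ge 1$. If $Km^{-D}p^{-\Delta}\le\theta\le1$, then the tests accept a common profile with probability at least $1-\exp(-(1-p)/(2\theta))$.
\end{lemma}

\begin{proof}
Discard the variables that belong to no set. A profile selects one entry of each test, and is accepted if all these entries equal $0$. Let $s,s'$ be independent uniform profiles, and let $V$ be the number of tests in which they select the same entry. By Janson's inequality, no profile is accepted with probability at most
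\[
\exp\big(-1/\Ex[p^{-V}\ind_{V\ge1}]\big).
\]
Finner's inequality, applied to the independent pairs $(s_j,s'_j)$, gives
\[
\Ex p^{-V}\le(1+m^{-D}p^{-\Delta})^{K/\Delta}\le e^\theta\le1+2\theta .
\]
To conclude, use $p^{-V}\ind_{V\ge1}\le(p^{-V}-1)/(1-p)$.
\end{proof}

To reduce a large system to small ones, we replace most tests by rules that can always be satisfied. For $j\in J\subseteq[n]$, the \emph{rule on $J$ with pivot $j$} is the score that equals $0$ if $s_j=\varphi(s_{J\setminus\{j\}})$ and $-\infty$ otherwise. Here $\varphi:[m]^{J\setminus\{j\}}\to[m]$ is a uniformly random function.

\begin{lemma}\label{le:pivot}
Let $B\subseteq[m]^J$ be nonempty. For all but at most $|B|-1$ choices of $j\in J$, the rule on $J$ with pivot $j$ rejects every point of $B$ with probability $(1-1/m)^{|B|}$.
\end{lemma}

\begin{proof}
If no two points of $B$ differ only in coordinate $j$, then they involve distinct values of the argument of $\varphi$, and the claim holds for $j$. For each other $j$, choose a pair of points that differ only in $j$. These pairs form a graph on $B$. It has no cycle, because a coordinate that changes along a cycle must change at least twice. So it has at most $|B|-1$ edges.
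\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tests}]
Fix $p_0\in(1/m,p)$, and then $\varepsilon\in(0,1/10)$ such that
\begin{equation}\label{eq:eps}
(1-4\varepsilon)(1-1/m)\ge1-p,\qquad mp_0^{1+4\varepsilon}>1 .
\end{equation}
Let $\gamma=\varepsilon/4$. Throughout the proof $D$ is large, and $c_1,c_2,c_3$ are positive constants depending only on $m$ and $p$. The function $\Phi$ is the indicator that all scores are finite.

By Lemmas~\ref{le:compare} and~\ref{le:round}, we may assume that $|S_f|=D$ for all $f$, and that each variable lies in at most $\Delta=(1+\varepsilon/2)D$ sets. Put
\[
z=\frac{1-\varepsilon}{D},\qquad W=\frac2\varepsilon,\qquad\rho=\Big(\frac{1-p}{1-p_0}\Big)^{\varepsilon D/W}.
\]
Note that $z\Delta\le1-\varepsilon/2$ and that $\rho$ is exponentially small in $D$.

\smallskip
\emph{Step 1: the procedure.} We examine the tests in a fixed order, and each of them is either \emph{treated} or \emph{deferred}. A variable is \emph{free} until it is used as a pivot. At any time, let $k_j$ be the number of treated tests $g$ with $j\in S_g$, and define
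\[
w_j=\frac{\ind_{j\text{ is free}}}{1-zk_j}\in[0,W],\qquad M_f=\frac1D\sum_{j\in S_f}w_j .
\]
Initially $M_f=1$. A test $f$, examined or not, is \emph{critical} if $|M_f-1|>\varepsilon/2$. Each test also has an independent coin, which shows heads with probability $\rho$.

When $g$ is examined, we restrict it to the set $J$ of free variables of $S_g$, and continue as follows.
\begin{enumerate}[(a)]
\item If $S_g$ meets $S_f$ for some critical $f$, we defer $g$: we replace it by a $p_0$-test on $J$.
\item Otherwise we toss its coin. On heads, we defer $g$ in the same way.
\item On tails, we treat $g$. With probability $\pi_j=zw_j$, for $j\in J$, we replace it by the rule on $J$ with pivot $j$. With the remaining probability we replace it by the constant $0$.
\end{enumerate}
Outside case (a) the test $g$ is not critical, so
\[
\sum_{j\in J}\pi_j=(1-\varepsilon)M_g\in[1-3\varepsilon/2,\,1],\qquad\pi_j\le W/D .
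\]

We check that these replacements are allowed. For scores with values in $\{-\infty,0\}$ that depend only on $s_J$, it suffices to show that the mixture rejects all of a nonempty set $B\subseteq[m]^J$ with probability at least $(1-p)^{|B|}$. This is clear in case (a). Consider the mixture of (b) and (c). If $|B|>\varepsilon D/W$, then (b) alone contributes $\rho(1-p_0)^{|B|}\ge(1-p)^{|B|}$. If $|B|\le\varepsilon D/W$, the exceptional pivots of Lemma~\ref{le:pivot} have total probability at most $\varepsilon$. By \eqref{eq:eps}, the contribution of (c) is then at least
\[
(1-\rho)(1-5\varepsilon/2)(1-1/m)^{|B|}\ge(1-4\varepsilon)(1-1/m)^{|B|}\ge(1-p)^{|B|}.
\]
Hence \eqref{eq:procedure} applies.

A rule expresses its pivot in terms of variables that either become pivots later or remain free. Therefore every assignment of the variables that are free at the end extends to a profile accepted by all the rules: assign the pivots in reverse order. It remains to satisfy the deferred tests using only these free variables.

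\smallskip
\emph{Step 2: critical tests are rare.} Condition on all the coins. Suppose that $g$ is treated, and let $w_j^+=w_j/(1-\pi_j)$ for $j\in S_g$. The weight $w_j$ becomes $0$ if $j$ is the pivot. Otherwise it becomes $w_j^+$, which is at most $W$ because $k_j+1\le\Delta$. So the increment of $DM_f$ is
\[
\sum_{j\in S_f\cap S_g}w_j^+\big(\pi_j-\ind_{j\text{ is the pivot}}\big).
\]
There is at most one pivot. Hence this increment has conditional mean $0$, absolute value at most $W$, and conditional variance at most $W^3|S_f\cap S_g|/D$. Since $\sum_g|S_f\cap S_g|\le D\Delta$, the variances add up to at most $2W^3D$.

Once $f$ is critical, $M_f$ no longer changes, by (a). Consequently, at all times,
\begin{equation}\label{eq:M}
M_f\ge1-\varepsilon/2-W/D\ge1-\varepsilon\qquad\text{for every }f\in E .
\end{equation}

Declare two tests adjacent if their sets $S_f$ meet. In this graph a ball of radius $r$ has at most $R^r$ elements, where $R=2D^2$. Call a test \emph{bad} if it is critical at the end or its coin shows heads. We claim that
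\begin{equation}\label{eq:bad}
\Prob(\text{all tests in $T$ are bad})\le e^{-c_2D|T|}
\end{equation}
for every set $T$ of tests at pairwise distance at least $3$.

Fix a partition of $T$ into $T_0,T_+,T_-$. Consider the event that the coins of $T_0$ show heads and that, at the end, $M_f>1+\varepsilon/2$ on $T_+$ and $M_f<1-\varepsilon/2$ on $T_-$. Let $k=|T_+|+|T_-|$. Given the coins,
\[
D\sum_{f\in T_+}(M_f-1)-D\sum_{f\in T_-}(M_f-1)
\]
is a martingale, and each step changes at most one of its terms. Its increments are bounded by $W$ and its conditional variances add up to at most $2W^3Dk$. By Freedman's inequality it reaches $\varepsilon Dk/2$ with probability at most $e^{-c_1Dk}$. Summing over the partitions, we get the bound $(\rho+2e^{-c_1D})^{|T|}$, which gives \eqref{eq:bad}.

\smallskip
\emph{Step 3: the deferred tests form small components.} Every deferred test is within distance $1$ of a bad test. Let $\cC$ be a connected set of more than $K$ deferred tests. Among the bad tests within distance $1$ of $\cC$, choose a maximal set $T$ with pairwise distances at least $3$. Every element of $\cC$ is within distance $3$ of $T$. Hence $|T|\ge K/R^3$, and $T$ becomes connected if we join the tests at distance at most $7$.

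Thus $T$ has a subset of size $k=\lceil K/R^3\rceil$ that is connected in the same sense. There are at most $|E|R^{14k}$ such sets, since each is the range of a walk with $2(k-1)$ steps. By \eqref{eq:bad},
\begin{equation}\label{eq:shatter}
\Prob(\text{some component of deferred tests has size}>K)\le|E|\big(R^{14}e^{-c_2D}\big)^k\le|E|e^{-K/R^3}.
\end{equation}

\smallskip
\emph{Step 4: solving the deferred tests.} At the end of the procedure, put $a_{fj}=zw_j/(1-2\varepsilon)$ for deferred $f$ and $j\in S_f$. These weights vanish on the pivots and are at most $2W/D$. By \eqref{eq:M},
\[
\sum_ja_{fj}\ge\frac{(1-\varepsilon)^2}{1-2\varepsilon}\ge1,\qquad\text{while}\qquad
\sum_fa_{fj}\le\frac{z(\Delta-k_j)}{(1-2\varepsilon)(1-zk_j)}\le\frac1{1-2\varepsilon}\le1+3\varepsilon .
\]
By Lemma~\ref{le:round} we may restrict each deferred test to $D'=\lfloor D/(2W)\rfloor$ free variables, so that each variable is used at most $(1+4\varepsilon)D'$ times. By \eqref{eq:eps},
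\[
m^{-D'}p_0^{-(1+4\varepsilon)D'}\le e^{-2c_3D}.
\]
Take $K=e^{c_3D}$. By Lemma~\ref{le:small}, a component of size at most $K$ has no solution with probability at most $\exp(-(1-p_0)e^{c_3D}/2)$. There are at most $|E|$ components, and they involve disjoint sets of variables. Together with \eqref{eq:shatter}, this shows that the expected final value is at least $1-|E|\exp(-e^{c_3D/2})$. The result follows from \eqref{eq:procedure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
(i) Let $\xi_i(s)=0$ if player $i$ is in best response at $s$, and $\xi_i(s)=-\infty$ otherwise. These scores are independent, and distinct values of $s_{N_i}$ involve disjoint sets of payoffs of player $i$. By Lemma~\ref{le:compare}, we may replace $\xi_i$ by a $p$-test on $N_i$, with $p=\kappa/m\in(1/m,1)$. The uniform weights $1/d$ form a $(d,1)$-allocation, so Proposition~\ref{pr:tests} applies.

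(ii) We follow \citet[Theorem~1.16]{DDM}. A maximal matching of $G_n$ has at least $n/4$ edges. For one of its edges $\{i,j\}$, consider the event that, at every profile, the unique best response of $i$ is $s_j$ and the unique best response of $j$ is $s_i+1$ modulo $m$. This event has probability $q^{2m^d}$ and rules out a PNE. The events attached to different edges of the matching are independent, which gives the bound. If $d\le(1-\varepsilon)\log\log n/\log m$, then $q^{2m^d}=n^{-o(1)}$, so the bound tends to $0$.
\end{proof}

\section{Second moment computation}\label{se:second}

In this section and the next, $\lambda$ is a probability on a finite subset of $[-\infty,\infty)$, and $\nu$ is a probability on the real atoms of $\lambda$. We write
\[
x_\nu=\sum_vv\,\nu(v),\qquad H(\nu\mid\lambda)=\sum_v\nu(v)\log\frac{\nu(v)}{\lambda(v)} .
\]
The next lemma finds a profile with average score $x_\nu$, at the price of ignoring $o(n)$ tables.

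\begin{lemma}\label{le:approx}
Suppose that $H(\nu\mid\lambda)\le\log m$, that $D=D_n\to\infty$, and that $\beta_n\to0$. Then there is a sequence $\eta_n\to0$ with the following property. Let $I,J\subseteq[n]$, and let $(\xi_i)_{i\in I}$ be independent $\lambda$-tables on sets $T_i\subseteq J$ of size at most $D$. Assume that each variable lies in at most $D$ of these sets, and that
\begin{equation}\label{eq:deficit}
\sum_{i\in I}(D-|T_i|)\le\beta_nDn .
\end{equation}
Then, with probability at least $1-\eta_n$, there are $s\in[m]^J$ and $B\subseteq I$ such that
\begin{equation}\label{eq:approx}
|B|\le\eta_nn,\qquad\sum_{i\in I\setminus B}\xi_i(s)\ge x_\nu|I|-\eta_nn .
\end{equation}
\end{lemma}

\begin{proof}
All the error terms below depend only on $m,\lambda,\nu,(D_n)$ and $(\beta_n)$. Write $H=H(\nu\mid\lambda)$ and $K=\sqrt D$. For $V\subseteq J$ let $\partial V=\{i\in I:T_i\cap V\ne\varnothing\}$. Let $\cA$ consist of $I$ and of all the sets $\partial V$ with $|V|\le n/K$. Then
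\[
|\cA|\le1+(eK)^{n/K}=e^{o(n)} .
\]

Call $s\in[m]^J$ \emph{good} if all the values $\xi_i(s)$ lie in the support of $\nu$, if $\sum_{i\in I}\xi_i(s)\ge x_\nu|I|-\delta n$, and if
\begin{equation}\label{eq:good}
\Big|\sum_{i\in A}\log\frac{\nu(\xi_i(s))}{\lambda(\xi_i(s))}-H|A|\Big|\le\delta n\qquad\text{for every }A\in\cA .
\end{equation}
By bounded differences and a union bound, we can choose $\delta=\delta_n\to0$ so that i.i.d.\ values with law $\nu$ meet these conditions with probability at least $1/2$. Changing the measure and using \eqref{eq:good} with $A=I$, we get
\begin{equation}\label{eq:first}
g\coloneqq\Prob(s\text{ is good})\ge\tfrac12e^{-H|I|-\delta n}.
\end{equation}

Now fix $s,s'\in[m]^J$. Starting from $V=\varnothing$, add to $V$, as long as possible, a variable $j$ with $s_j\ne s'_j$ that enlarges $\partial V$ by at least $K$ elements. This stops after at most $n/K$ steps, so the final set $A=\partial V$ belongs to $\cA$. Moreover $s$ and $s'$ agree outside
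\[
C(A)=\{j\in J:|\partial\{j\}\setminus A|<K\}.
\]
Thus, for given $s$ and $A$, there are at most $m^{|C(A)|}$ possibilities for $s'$.

For $i\in A$, the profiles $s$ and $s'$ select different entries of $\xi_i$. Hence $(\xi_i(s'))_{i\in A}$ is independent of $(\xi_i(s))_{i\in I}$. The product $\prod_{i\in A}\nu(\xi_i(s'))/\lambda(\xi_i(s'))$ has mean one, so \eqref{eq:good} and Markov's inequality give
\[
\Prob(s\text{ and }s'\text{ are good})\le g\,e^{-H|A|+\delta n}.
\]
Let $\cN$ be the number of good profiles. From \eqref{eq:first} and $H\le\log m$ we obtain
\[
\frac{\Ex[\cN^2]}{\Ex[\cN]^2}\le\frac1g\sum_{A\in\cA}m^{|C(A)|-|J|}e^{-H|A|+\delta n}
\le2e^{2\delta n}\sum_{A\in\cA}m^{|I\setminus A|-|J\setminus C(A)|}.
\]
Counting the pairs $(i,j)$ with $i\in I\setminus A$ and $j\in T_i$, and using \eqref{eq:deficit}, we find
\[
D|I\setminus A|-\beta_nDn\le\sum_{i\in I\setminus A}|T_i|\le Kn+D|J\setminus C(A)| .
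\]
Every exponent $|I\setminus A|-|J\setminus C(A)|$ is therefore at most $(\beta_n+1/K)n$. By the second moment method, $\Prob(\cN>0)\ge e^{-o(n)}$.

Let $\Psi$ be the least number of tables that must be modified to create a good profile. It changes by at most $1$ when one table changes. By bounded differences,
\[
e^{-o(n)}\le\Prob(\Psi=0)\le\exp\big(-2\Ex[\Psi]^2/n\big),
\]
so $\Ex\Psi=o(n)$. Let $B$ be a set of $\Psi$ tables whose modification makes some profile $s$ good. Since the atoms of $\nu$ are bounded, Markov's inequality for $\Psi$ gives \eqref{eq:approx} with a suitable $\eta_n\to0$.
\end{proof}

\section{From approximate to exact equilibria}\label{se:exact}

We now remove the exceptional set $B$. The difficulty is that $B$, though small, may be concentrated in one region of the network, where too few variables would be left to repair it. We therefore work in layers, and stop optimizing in a region as soon as too many exceptions have occurred there.

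\begin{proposition}\label{pr:exact}
Let the sets $S_i$ satisfy \eqref{eq:balanced} with $d_n/\log\log n\to\infty$, and let $\xi_1,\dots,\xi_n$ be independent $\lambda$-tables on these sets. If $H(\nu\mid\lambda)<\log m$ and $x<x_\nu$, then w.h.p.\ there is $s\in\Sigma$ with $\sum_i\xi_i(s)\ge xn$.
\end{proposition}

\begin{proof}
Write $d=d_n$ and $\partial j=\{i:j\in S_i\}$. Let $v_0$ be the smallest real atom of $\lambda$, and let $C$ bound the absolute values of all its real atoms.

\smallskip
\emph{Step 1: backup tests.} Choose $\theta\in(0,1)$ so small that $\lambda'=(1-\theta)\lambda+\theta\delta_{-\infty}$ still satisfies $H(\nu\mid\lambda')<\log m$. Put $p=\lambda'(\R)$. Jensen's inequality gives $H(\nu\mid\lambda')\ge-\log p$, so $p\in(1/m,1)$. Let $\gamma$ and $c$ be the constants of Proposition~\ref{pr:tests} for this $p$, and fix an integer $k$ with $p^k\le\theta\lambda(\R)$.

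For each $i$, take a $\lambda'$-table $\xi'_i$ and $k$ \emph{backup} $p$-tests $\zeta_{i1},\dots,\zeta_{ik}$, all on $S_i$ and all independent. Then
\[
\hat\xi_i=\max\{\xi'_i,\ v_0+\zeta_{i1}+\dots+\zeta_{ik}\}
\]
is a table whose entries are stochastically smaller than $\lambda$. So it suffices to consider the system of the $(k+1)n$ scores $\xi'_i,\zeta_{ih}$, with $\Phi$ the indicator of $\sum_i\hat\xi_i\ge xn$, and to show that its value tends to one. We do this by a replacement procedure.

\smallskip
\emph{Step 2: layers.} Fix integers $L>L_0$ such that
\begin{equation}\label{eq:L}
L_0\ge12k/\gamma,\qquad 2CL_0/L<x_\nu-x .
\end{equation}
Fix also $Q=Q_n\to\infty$ such that $Q=o(d^{1/3})$ and $d/(Q\log\log n)\to\infty$.

Give each player and each variable an independent uniform color in $[L]$, and apply Lemma~\ref{le:split}. We obtain a partition $I_1,\dots,I_L$ of the players, a partition $J_1,\dots,J_L$ of the variables, and an integer $D=(1+o(1))d/L$ such that, uniformly in $i,j,\ell$,
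\begin{equation}\label{eq:layers}
(1-o(1))D\le|S_i\cap J_\ell|\le D,\qquad|\partial j\cap I_\ell|\le D .
\end{equation}
Double counting gives $|I_\ell|\le nD/d=(1+o(1))n/L$.

During the procedure some players are \emph{postponed}; for them we will only require that $\xi'_i$ accepts the final profile. Some others \emph{fail}; for them we will require that all the backup tests accept it. Along the way we build an allocation for these requirements.

All players $i\in I_\ell$ with $\ell\le L_0$ are postponed from the start. Each of them spreads a unit weight uniformly over $S_i\cap J_\ell$. By \eqref{eq:layers}, each variable of $J_*=J_1\cup\dots\cup J_{L_0}$ receives at most $1+o(1)$ in this way. The backup tests of failed players will place further weight on $J_*$, which we call \emph{load}. A variable of $J_*$ is \emph{full} if its load exceeds $\gamma/2$.

\smallskip
\emph{Step 3: the rounds.} We perform one round for each $\ell=L_0+1,\dots,L$, in this order. Assume inductively that at most $b_nn$ players have failed before round $\ell$, where $b_n\to0$ is deterministic. The round has four parts.

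(a) \emph{Postponing.} We postpone the set $P_\ell$ of players $i\in I_\ell$ for which more than half of the variables of $S_i\cap J_*$ are full. By \eqref{eq:layers}, for large $n$,
\begin{equation}\label{eq:half}
\tfrac12|S_i\cap J_*|\ge L_0D/3 .
\end{equation}
The total load is at most $kb_nn$, so at most $2kb_nn/\gamma$ variables are full. Each of them lies in at most $D$ sets $S_i$ with $i\in I_\ell$. Hence $|P_\ell|\le6kb_nn/(\gamma L_0)\le b_nn$.

(b) \emph{Reserving variables for $P_\ell$.} For $j\in J_\ell$ let
\[
q_j=\max\{1/Q,\ |\partial j\cap P_\ell|/D\}\le1 .
\]
Then $\sum_{j\in J_\ell}q_j\le n/Q+|P_\ell|$. Let $y_j$ be independent Bernoulli random variables with means $q_j$. Apply Lemma~\ref{le:split} to the sums of $y_j$ and of $y_j/(Qq_j)$ over the sets $S_i\cap J_\ell$, $i\in I_\ell$. We obtain a set $R_\ell=\{j\in J_\ell:y_j=1\}$ such that
\begin{gather}
\sum_{i\in I_\ell}|S_i\cap R_\ell|\le D\big(n/Q+|P_\ell|\big)+nd^{2/3}=o(Dn),\label{eq:reserve}\\
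\sum_{j\in S_i\cap R_\ell}\frac1{Dq_j}\ge\frac{|S_i\cap J_\ell|-Qd^{2/3}}{D}=1-o(1)\qquad\text{for every }i\in I_\ell .\label{eq:rows}
\end{gather}
Each $i\in P_\ell$ spreads a unit weight over $S_i\cap R_\ell$, proportionally to $1/q_j$. By \eqref{eq:rows}, the weight she gives to $j$ is at most $(1+o(1))/(Dq_j)\le2Q/D$. By the definition of $q_j$, each variable of $R_\ell$ receives at most $1+o(1)$ in total.

(c) \emph{Optimizing.} For $i\in I_\ell\setminus P_\ell$, we restrict $\xi'_i$ to $T_i=(S_i\cap J_\ell)\setminus R_\ell$ and reveal it. By \eqref{eq:layers} and \eqref{eq:reserve}, these tables satisfy the hypotheses of Lemma~\ref{le:approx}, for the law $\lambda'$ and a deterministic sequence $\beta_n\to0$. So, with conditional probability at least $1-\eta_n$, there are an assignment of the variables of $J_\ell\setminus R_\ell$ and a set $B_\ell\subseteq I_\ell\setminus P_\ell$ as in \eqref{eq:approx}. If they do not exist, we stop the procedure. Otherwise we keep this assignment and declare that the players in $B_\ell$ have failed. Since $|B_\ell|\le\eta_nn$, the inductive assumption holds for the next round.

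(d) \emph{Loading.} For $i\in B_\ell$, each of the $k$ backup tests of $i$ spreads a unit weight uniformly over the variables of $S_i\cap J_*$ that were not full at the start of the round. Since $i\notin P_\ell$, there are at least $L_0D/3$ of them, by \eqref{eq:half}. The load of a variable therefore grows in this round by at most $Dk\cdot3/(L_0D)\le\gamma/4$. A full variable gets no further load, so no load ever exceeds $3\gamma/4$.

\smallskip
\emph{Step 4: completion.} The number of rounds is constant, so w.h.p.\ the procedure does not stop early. In that case $o(n)$ players have failed, and the number of postponed players is $n'\le(L_0/L+o(1))n$.

The tables $\xi'_i$ of the postponed players and the backup tests of the failed players have not been revealed. As far as acceptance is concerned, they are independent $p$-tests. We restrict each of them to the support of its weights. These supports lie in $J_*\cup\bigcup_\ell R_\ell$, where no variable has been assigned. Every weight is at most $2Q/D$, and every variable carries at most $1+3\gamma/4+o(1)$. So for large $n$ we have a $(D^*,1+\gamma)$-allocation with $D^*=\lfloor D/(2Q)\rfloor$.

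By Proposition~\ref{pr:tests}, the unassigned variables can be chosen so that all these scores accept, except with probability at most $(k+1)n\exp(-e^{cD^*})$. This tends to $0$, because $D^*/\log\log n\to\infty$.

At the resulting profile $s$, every postponed or failed player has $\hat\xi_i(s)\ge v_0\ge-C$. Adding \eqref{eq:approx} over the rounds and using \eqref{eq:L}, we get, for large $n$,
\[
\sum_i\hat\xi_i(s)\ge x_\nu(n-n')-Cn'-o(n)\ge\big(x_\nu-2CL_0/L-o(1)\big)n\ge xn .
\]
Thus the expected final value tends to one, and \eqref{eq:procedure} completes the proof.
\end{proof}

\section{The limit values}\label{se:limits}

It remains to pass from finitely many values to general distributions, and from existence to counting.

\begin{proposition}\label{pr:general}
Let the sets $S_i$ satisfy \eqref{eq:balanced} with $d_n/\log\log n\to\infty$. Let $\lambda$ be any probability on $[-\infty,\infty)$ with $m\lambda(\R)>1$, and let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ of type $(\lambda,S_i)$. Define
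\[
\Lambda(t)=\log\Big(m\int_\R e^{tv}\lambda(dv)\Big),\qquad x^*=\inf_{t>0}\frac{\Lambda(t)}t,\qquad\sigma(x)=\inf_{t\ge0}[\Lambda(t)-tx],
\]
and let $\cN_x$ be the number of profiles with $\sum_i\xi_i(s)\ge xn$. Then $\Ex\cN_x\le e^{n\sigma(x)}$ for all $x\in\R$. If $x<x^*$, then $\sigma(x)>0$ and $n^{-1}\log\cN_x\toP\sigma(x)$. Moreover $\max_sn^{-1}\sum_i\xi_i(s)\toP x^*$.
\end{proposition}

\begin{proof}
The bound on $\Ex\cN_x$ is Chernoff's inequality. If $x>x^*$, then $\sigma(x)<0$, so $\cN_x=0$ w.h.p. The last assertion will therefore follow from the one about $x<x^*$.

Let $x<x'<x^*$. We have $\Lambda(t)-tx\ge t(x'-x)$ for $t>0$, and $\liminf_{t\downarrow0}\Lambda(t)\ge\Lambda(0)>0$ by Fatou's lemma. Hence $\sigma(x)>0$. Also $\lambda((x,\infty))>0$, since otherwise $\Lambda(t)\le\Lambda(0)+tx$ for $t>0$, which gives $x^*\le x$. The upper bound on $n^{-1}\log\cN_x$ follows from Markov's inequality. For the lower bound, fix $a\in(0,\sigma(x))$, and let $\chi_i$ be $e^{-a}$-tests on the sets $S_i$, independent of each other and of the $\xi_i$.

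For an integer $r\ge1$, put $h_r(v)=\min\{r,2^{-r}\lfloor2^rv\rfloor\}$ if $v\ge-r$, and $h_r(v)=-\infty$ otherwise. Then $h_r(v)\uparrow v$. The score $h_r(\xi_i+\chi_i)$ has type $(\lambda_r,S_i)$ for a finitely supported law $\lambda_r$. By monotone convergence, for every $t\ge0$,
\[
\psi_r(t)\coloneqq m\int_\R e^{t(v-x)}\lambda_r(dv)\ \uparrow\ e^{\Lambda(t)-tx-a}>1 .
\]
For large $r$ the law $\lambda_r$ has an atom above $x$, so $\psi_r(t)\to\infty$ as $t\to\infty$. The sets $\{t\ge0:\psi_r(t)\le1\}$ are then compact and decreasing in $r$, with empty intersection. So we can fix such an $r$ with $\psi_r>1$ on $[0,\infty)$.

Let $t_0$ minimize $\psi_r$ on $[0,\infty)$, and let $\nu_0$ be the probability on $\R$ proportional to $e^{t_0v}\lambda_r(dv)$. The conditions $\psi_r'(t_0)\ge0$ and $t_0\psi_r'(t_0)=0$ give
\[
x_{\nu_0}\ge x,\qquad H(\nu_0\mid\lambda_r)=\log m-\log\psi_r(t_0)<\log m .
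\]
Mixing $\nu_0$ with a small mass at the largest atom of $\lambda_r$, we obtain $\nu$ with $x_\nu>x$ and $H(\nu\mid\lambda_r)<\log m$.

By Lemma~\ref{le:compare} and Proposition~\ref{pr:exact}, w.h.p.\ some profile satisfies $\sum_ih_r(\xi_i(s)+\chi_i(s))\ge xn$. Such a profile is counted by $\cN_x$ and is accepted by all the $\chi_i$. Given the $\xi_i$, the probability that a profile with these two properties exists is at most $\cN_xe^{-an}$. It follows that $\cN_x\ge e^{an}/2$ w.h.p. Since $a<\sigma(x)$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\omega\in\{1,-1,0\}$ define
\[
\xi_i^\omega(s)=\begin{cases}\omega\,u_i(s)&\text{if player $i$ is in best response at $s$,}\\-\infty&\text{otherwise.}\end{cases}
\]
These random functions are independent across players. Since $S_i\subseteq N_i$, distinct values of $s_{S_i}$ involve disjoint sets of payoffs of player $i$. So $\xi_i^\omega$ has type $(\lambda^\omega,S_i)$, for a law $\lambda^\omega$ with $m\lambda^\omega(\R)=\kappa>1$. Proposition~\ref{pr:general} applies with
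\[
\Lambda(t)=\log\big(\kappa\,\Ex e^{\omega tY}\big).
\]
The case $\omega=1$ gives the statements on $\BEq$ and $Z_x^+$, and the case $\omega=-1$ gives those on $\WEq$ and $Z_x^-$. For $\omega=0$ we have $x^*=0$, $\cN_{-1}=|\NE|$ and $\sigma(-1)=\log\kappa$, which gives the statements on $\NE$. Applying the proposition to $\xi_i=u_i$ gives the limit of $\SO$. This proves (i) and (ii).

For (iii), note that the law of $Y$ has density at most $m$ with respect to $F$. Hence $\log\Ex e^{tY}$ is finite near $0$, with derivative $\xtyp$ at $0$. It follows that $\sigma^+(\xtyp+\varepsilon)$ and $\sigma^-(\xtyp-\varepsilon)$ are both smaller than $\log\kappa-2\delta$ for some $\delta>0$. By the first moment bound in Proposition~\ref{pr:general} and Markov's inequality, w.h.p.
\[
|Z^+_{\xtyp+\varepsilon}|+|Z^-_{\xtyp-\varepsilon}|\le\kappa^ne^{-\delta n}.
\]
By (ii), $|\NE|\ge\kappa^ne^{-\delta n/2}$ w.h.p., and (iii) follows.
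\end{proof}

\section{Binary payoffs}\label{se:binary}

Let $F$ be the Bernoulli distribution with parameter $b\in(0,1)$. A strategy with payoff $1$ is always a best response. A strategy with payoff $0$ is a best response only if all the alternatives also pay $0$. Hence
\begin{equation}\label{eq:bern}
m\,\Ex e^{tX_1}=m(be^t+1-b),\qquad\kappa\,\Ex e^{tY}=m\big(be^t+(1-b)^m\big).
\end{equation}

\begin{corollary}\label{co:binary}
Let $F$ be Bernoulli with parameter $b\in(0,1)$, and let $(G_n)$ be $d_n$-balanced with $d_n/\log\log n\to\infty$. Each of $\SO$ and $\BEq$ converges in probability to $1$ if and only if $b\ge1/m$. The quantity $\WEq$ converges in probability to $0$ if and only if $b\le1-m^{-1/m}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, the limits are given by \eqref{eq:constants}, and they lie in $[0,1]$. By \eqref{eq:bern}, $\xbeq=1$ if and only if $m(b+(1-b)^me^{-t})\ge1$ for all $t>0$, that is, $mb\ge1$. The same argument applies to $\xopt$. Similarly, $\xweq=0$ if and only if $m(be^t+(1-b)^m)\ge1$ for all $t<0$, that is, $m(1-b)^m\ge1$.
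\end{proof}

For $m=2$ these are the thresholds $1/2$ and $1-\sqrt2/2$ of \citet{QS}. For $m=2$ and $b=1/2$ the limits are $\xopt=\xbeq=1$ and
\[
\xweq=\sup_{t<0}\frac{\log(e^t+1/2)}{t}\approx0.2271 .
\]
So, on networks as in Corollary~\ref{co:binary}, all but a vanishing fraction of the two-strategy games with binary payoffs have price of stability $\SO/\BEq=1+o(1)$ and price of anarchy $\SO/\WEq=1/\xweq+o(1)\approx4.40$, as they do on the complete network.

The same distribution shows that the balance condition cannot be replaced by a bound on the minimum degree. Take $m=2$, $b=1/2$, and the complete bipartite graph whose smaller side has $\lceil n/\log n\rceil$ players. In a PNE, each player of the larger side receives the maximum of two Bernoulli payoffs, selected by the profile of the smaller side. This maximum has mean $3/4$, and the smaller side has only $e^{o(n)}$ profiles. By bounded differences and a union bound, w.h.p.\ every PNE has ASU equal to $3/4+o(1)$. Therefore $\BEq$ does not converge to $\xbeq$, and $\WEq$ does not converge to $\xweq$.

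\end{document}
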